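# How to Fold a Queue: Floor Layouts and Transmission Risk in an Overloaded Service Facility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how a waiting line should be laid out on the floor in order to minimize $R_0^{\mathsf{sys}}$, the expected number of infections caused by one infectious customer. We consider an M/M/1/$n^2$ first-come-first-serve queue with a fixed load above one. Its positions fill an $n\times n$ grid, and its entrance is on a wall. Only orthogonal neighbors can infect one another, with probability $p\ge 1/n$ per service time. The customary snake layout has risk $\Theta(n)$. If the server is on a wall, the snake minimizes the number of distinct neighbors exactly, but the least possible risk is $\Theta(n\sqrt p)$. If the server may stand inside the room, the least possible risk is of order $\min\{\sqrt{pn},n^{1/3}\}$, up to an additive $O(\log n)$ term. In particular, a line of $N=n^2$ people can fill the room while each of them only ever stands next to $O(N^{1/6})$ others, and the exponent $1/6$ is optimal. For $n$ a power of two, we also determine the optimal order of risk under the gravity model, over a range of transmission rates.

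**Keywords:** Disease spread, Queueing theory, Facility layout, Hamiltonian paths, Space-filling curves

## 1. Introduction

A facility that cannot shorten its line can still choose where the line goes. At first sight this choice should hardly matter in a full room. Almost everyone has four neighbors at all times, so the total exposure is the same however the ropes are placed.

What the layout does change is how this exposure is divided among people. A susceptible customer can be infected only once. An hour spent beside one neighbor therefore causes fewer expected infections than a minute spent beside each of sixty. The $R_0^{\mathsf{sys}}$ metric of Kang et al. (2021) is sensitive to this distinction. Those authors also allow transmission rates to depend on queue positions, and illustrate this with a snake queue on a grid. They take the positions as given. We treat them as a decision and ask: *which layout minimizes $R_0^{\mathsf{sys}}$?*

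The answer depends on where the server stands. When both ends of the line are on the walls, planarity forces adjacent lanes to move in opposite directions, so customers keep acquiring new neighbors. An interior server allows a spiral, whose lanes move in the same direction. However, each turn of an ordinary spiral is longer than the last, so neighbors still drift apart. Our main construction is a spiral whose outer turns all hold nearly the same number of people, because they get thinner as they get longer.

The following table summarizes our results for an $n\times n$ room with a fixed load above one and nearest-neighbor transmission. Here $p\ge1/n$ is the probability of infecting a neighbor during one service time.

| Layout | Order of $R_0^{\mathsf{sys}}$ | $p$ fixed | $p=1/n$ |
|---|---|---|---|
| Snake | $n$ | $n$ | $n$ |
| Best, server on a wall | $n\sqrt p$ | $n$ | $\sqrt n$ |
| Best, server anywhere | $\min\{\sqrt{pn},n^{1/3}\}$, up to an additive $O(\log n)$ | $n^{1/3}$ | $O(\log n)$ |

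We first reduce the problem to one about grid paths and prove the exact extremal property of the snake (Section 4). We then study two interventions: refolding the line while keeping the server on a wall (Section 5.1), and moving the server off the wall (Section 5.2, which contains the main result). Finally, we consider transmission rates that decay as a power of distance (Section 6.1).

## 2. Literature Review

The closest work to ours is that of Kang et al. (2021), from which we take the metric, the position-dependent model, and the symmetry and product arguments used in Proposition 1. They treat arbitrary position-dependent rates and the special case of a straight line, but do not compare layouts. Other analytic work studies overlap times and infections without optimizing over floor plans (e.g., Pender and Palomo 2021, Newman and Pender 2026). Budd et al. (2021) compare single and multiple queues, including under nearest-neighbor transmission.

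Queue geometry has mainly been studied numerically. Derjany et al. (2020) couple pedestrian dynamics with an infection model in order to compare particular queue configurations. Garcia et al. (2020) compute infection rates for straight and winding queues with various spacings. These models are physically richer than ours, but they evaluate selected designs. We are not aware of earlier work that determines the order of the least risk over all layouts.

Our problem also relates to graph labeling. Chvátalová (1975) minimizes the largest difference between adjacent labels in a grid, and Mitchison and Durbin (1986) study sums of powers of these differences. Our objective depends on how often each difference occurs, and not on its size. Harrington et al. (2021) study the least number of distinct differences, which they call the *difference index*. For a square grid this number is 2, attained by numbering each row from left to right. A queue, however, needs consecutive labels to be adjacent. We show that this constraint changes the answer to $\Theta(n^{1/3})$.

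Our lower bounds use two classical tools: Pick's theorem and the duality of planar spanning trees. Fundamental cycles of spanning trees in grids were studied, for a different objective, by Alon et al. (1995). The curve used in Sections 5.1 and 6.1 is due to Hilbert (1891).

## 3. Modeling Disease Transmission in a Folded Queue

The room is an $n\times n$ grid of $N=n^2$ *spots* with unit spacing, where $n\ge2$. A *contact* is an unordered pair of spots at distance one. A *layout* is an ordering $x=(x_1,\dots,x_N)$ of all spots such that consecutive spots form a contact and the entrance $x_N$ is on the boundary. The server is at $x_1$. We call $x$ a *wall layout* if $x_1$ is also on the boundary.

The facility is an M/M/1/$N$/FCFS system in steady state, with arrival rate $\lambda$, service rate $\mu$, and load $\rho=\lambda/\mu>1$. The load assumption makes floor space a binding constraint. The customer in position $m$ stands at $x_m$, and an admitted arrival takes the first free position. At each service completion, the served customer leaves and everyone else advances by one position. All movements are instantaneous.

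An infectious customer (IC) in position $m$ infects a susceptible customer in position $j$ at rate $\alpha_{m,j}=\alpha_{j,m}$. Let $R_0^{\mathsf{sys}}(x)$ be the expected number of infections caused by an *admitted* IC when all other customers are susceptible. Until Section 6, we assume that $\alpha_{m,j}=\alpha$ if $\{x_m,x_j\}$ is a contact, and $\alpha_{m,j}=0$ otherwise. We write
$$\eta=\alpha/\mu,\qquad \eta_{m,j}=\alpha_{m,j}/\mu,\qquad p=\frac{\eta}{1+\eta}.$$

### 3.1. Lags and related metrics

The *lag* of a pair $\{x_m,x_j\}$ is $|m-j|$. Let $c_k$ be the number of contacts with lag $k$, and define
$$S(x)=\sum_{k\ge1}\min\{1,pc_k\},\qquad D(x)=\#\{k:c_k>0\}.$$
Two customers who are $k$ positions apart remain $k$ positions apart. Hence a customer who passes through a room that stays full stands next to exactly $2D(x)$ different people. All our bounds on $S$ allow $p\in(0,1]$, and $S=D$ when $p=1$.

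We use the following observation repeatedly. If the contacts are covered by several sets, then $S$ is at most the sum of the corresponding quantities for those sets. Each set contributes at most its number of distinct lags, and also at most $p$ times its size.

Implied constants in bounds on $S$ and $D$ are absolute. Those in bounds on $R_0^{\mathsf{sys}}$ may depend on $\rho$.

## 4. Analytic Methodology and a Worked Example

Our first result separates the queueing from the geometry.

**Proposition 1.** *Let $\pi_q=\rho^{q-1}/\sum_{i=0}^{N-1}\rho^i$. For any symmetric transmission rates,*
$$R_0^{\mathsf{sys}}(x)=2\sum_{q=1}^N\pi_q\sum_{k=1}^{q-1}\left(1-\prod_{m=1}^{q-k}\frac1{1+\eta_{m,m+k}}\right).\tag{1}$$
*Under nearest-neighbor transmission,*
$$(1-1/\rho)\,S(x)\le R_0^{\mathsf{sys}}(x)\le2S(x).\tag{2}$$

*Proof of Proposition 1.* By PASTA, an admitted IC starts in position $q$ with probability $\pi_q$. The IC and the customer $k$ places ahead occupy positions $(m+k,m)$ for $m=q-k,\dots,1$, each for an independent $\mathrm{Exp}(\mu)$ time. The product in (1) is thus the probability that this customer escapes infection.

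Number the admitted customers in order of arrival. By stationarity, customer $0$ would infect customer $k$ with the same probability that customer $-k$ would infect customer $0$. As the rates are symmetric, this is also the probability that customer $0$ would infect customer $-k$. This gives the factor 2.

The inner sum in (1) is nondecreasing in $q$, and $\pi_N\ge1-1/\rho$. Under nearest-neighbor transmission, its value at $q=N$ is $\sum_k(1-(1-p)^{c_k})$. This lies between $S(x)/2$ and $S(x)$, which proves (2). $\square$

We next describe the constraints that planarity places on lags. Call the $(n-1)^2$ unit squares of the grid *tiles*, and call a contact with lag greater than one a *chord*. Join two tiles, or a tile and the exterior of the room, whenever they share a chord. The layout is a spanning tree of the grid, so by planar duality the resulting graph is also a tree. We root it at the exterior and call the direction toward the root *upward*.

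A chord $e=\{x_i,x_j\}$ with $i<j$ closes the cycle $x_i,x_{i+1},\dots,x_j,x_i$. This cycle encloses exactly the tiles below $e$ in the tree. Let $A(e)$ be their number. We call $e$ a *ring chord* if the server is strictly inside the cycle, and a *pocket chord* otherwise. Wall layouts have no ring chords.

**Proposition 2.** *The following hold in every layout.*

(a) *A pocket chord $e$ has $\operatorname{lag}(e)=2A(e)+1$. Consequently, the pocket chords on any upward path have distinct lags.*

(b) *The ring chords, if any, form a single upward path $e_1,\dots,e_T$. With the conventions $A(e_0)=0$ and $\operatorname{lag}(e_0)=1$,*
$$\operatorname{lag}(e_{t'})-\operatorname{lag}(e_t)\le2\big(A(e_{t'})-A(e_t)\big)\qquad(0\le t<t'\le T).\tag{3}$$

*Proof of Proposition 2.* (a) The paths $x_1,\dots,x_{i-1}$ and $x_{j+1},\dots,x_N$ avoid the cycle. If nonempty, the first lies outside it because $e$ is a pocket chord, and the second lies outside it because $x_N$ is on the boundary. The cycle therefore has no interior lattice points, and it has $\operatorname{lag}(e)+1$ boundary lattice points. Pick's theorem states that a simple lattice polygon with $I$ interior and $B$ boundary points has area $I+B/2-1$, which gives the formula. The second claim follows because $A$ strictly increases along upward paths.

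(b) A chord is a ring chord exactly when the server is surrounded by four tiles, all of which are below that chord. Such chords form the path from the lowest common ancestor of these four tiles to the root.

Consider the tile directly below $e_t$. By the triangle inequality, $\operatorname{lag}(e_t)$ is at most the sum of the lags of its other three sides. Setting $A=0$ on path edges, $A(e_t)$ equals one plus the sum of $A$ over those sides. Each of them satisfies $\operatorname{lag}=2A+1$, except for $e_{t-1}$ when $t\ge2$. For $t=1$ and for $t\ge 2$ alike, we obtain
$$\operatorname{lag}(e_t)\le\operatorname{lag}(e_{t-1})+2\big(A(e_t)-A(e_{t-1})\big).$$
Summing proves (3). $\square$

### 4.1. The snake queue

The *snake* traverses the rows in order, in alternating directions. The contacts between two consecutive rows have lags $1,3,\dots,2n-1$. Thus $c_1=N-1$ and $c_3=c_5=\dots=c_{2n-1}=n-1$, so
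$$D=n,\qquad S=\Theta(\min\{pN,n\}).\tag{4}$$
No wall layout gives customers fewer distinct neighbors.

**Proposition 3.** *Every wall layout has $D(x)\ge n$.*

*Proof of Proposition 3.* Put $m=n-1$ and place the room in $[0,m]^2$. Extend the layout by outward rays along grid lines from $x_1$ and $x_N$. The resulting curve divides the unit squares of the plane into two colors, red and blue. The points $x_1$ and $x_N$ divide the boundary of the room into two arcs, and we give each arc the color of the exterior squares next to it.

Suppose the red arc is no longer than the blue one. After a rotation, it is contained in the half-perimeter running counterclockwise from $(a,0)$ to $(m-a,m)$, for some integer $0\le a<m$. The spot $v=(0,m-a)$ is not on this half-perimeter, so all exterior squares at $v$ are blue. Both colors occur at $v$ because the curve passes through it. Hence there is a red tile with center $(\frac12,m-a\pm\frac12)$.

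The upward path from this tile crosses only chords, so it stays red and leaves the room through the red arc. It therefore enters an exterior square whose center has one of the forms
$$(\xi,-\tfrac12)\ \text{with }\xi\ge a+\tfrac12,\qquad(m+\tfrac12,\zeta),\qquad(\xi,m+\tfrac12)\ \text{with }\xi\ge m-a+\tfrac12.$$
Each is at $\ell_1$-distance at least $m$ from the center of the tile. The path thus crosses at least $n-1$ chords, and their lags are distinct by Proposition 2(a). Together with lag 1, this gives $n$ lags. $\square$

## 5. Interventions

### 5.1. Intervention 1: Refolding the Line

Although the snake minimizes the number of neighbors among wall layouts, it gives each of them at least $n-1$ service times of exposure. When $p$ is small, it is better to have a few long encounters and many brief ones.

A *banded layout* of height $w$ is defined as follows. For odd $n$, cut the room into horizontal bands of $w$ rows, with the last band possibly thinner. Traverse each band column by column, alternately up and down, from a bottom corner to the opposite top corner. Then enter the band above. For even $n$, first descend the leftmost column and then treat the other $n-1$ columns in this way.

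When $n$ is a power of two, the *Hilbert layout* is the discrete Hilbert curve, which starts and ends at corners. For $\ell=1,2,4,\dots,n$, partition the room into aligned $\ell\times\ell$ *blocks*. We need only one property of this curve: it visits each block consecutively, and its restrictions to blocks of equal size are congruent up to reversal.

**Proposition 4.** *Suppose $pN\ge1$. Every wall layout has $S(x)\ge\sqrt{pN}/12$. The banded layout of height $\lceil\sqrt{pN}\rceil$ has $S\le4\sqrt{pN}$. If $n$ is a power of two, the Hilbert layout has $S\le8\sqrt{pN}$ for all such $p$ simultaneously. Hence the least $R_0^{\mathsf{sys}}$ over wall layouts is $\Theta(n\sqrt p)$.*

*Proof of Proposition 4.* Let $t=\lceil p^{-1/2}\rceil\le2p^{-1/2}$. If $t>n-1$, then $pN<4$, and lag 1 alone gives $S\ge3/4$, which suffices.

Otherwise, let $h\ge1$ be the largest integer with $(2h-1)t\le n-1$. Choose $t^2$ disjoint square arrays of tiles, each of side $2h-1$. From the central tile of each array, select the first $h$ chords on the upward path. The tile directly below each selected chord belongs to that array, so we have selected $ht^2$ distinct chords.

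Let $c_k'$ of them have lag $k$. Proposition 2(a) gives $c_k'\le t^2$. Since $p\ge t^{-2}$,
$$S(x)\ge\sum_k\frac{c_k'}{t^2}=h\ge\frac{n-1}{3t}\ge\frac{\sqrt{pN}}{12}.$$

In a banded layout of height $w\le n$, path edges and contacts within a band have lags in $\{1,3,\dots,2w-1\}$. There are at most $N/w+n\le2N/w$ other contacts. Thus $S\le w+2pN/w$, which is at most $4\sqrt{pN}$ for the stated height.

In the Hilbert layout, assign each contact to the smallest block containing it. A block of side $\ell\ge2$ receives $2\ell$ contacts, and their lags are the same in all $N/\ell^2$ such blocks. Therefore
$$S\le\sum_{\ell=2,4,\dots,n}\min\{2\ell,\,2pN/\ell\}\le8\sqrt{pN}.\qquad\square$$

Comparing with (4), the snake loses a factor of order $\sqrt n$ when $p=1/n$. The effect is already visible in small rooms. Take $n=15$ and $p=0.05$, let $\rho\to\infty$, and write $\varphi(c)=1-0.95^c$. By (1), the snake has
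$$R_0^{\mathsf{sys}}=2[\varphi(224)+14\varphi(14)]\approx16.3.$$
With bands of height 3, each of the lags 3 and 5 occurs 70 times within bands. The four boundaries between bands share the same 14 chord lags. This gives
$$R_0^{\mathsf{sys}}\le2[1+2\varphi(70)+14\varphi(4)]\approx11.1,$$
a reduction of about one third with no change in capacity or waiting times.

### 5.2. Intervention 2: Moving the Server off the Wall

An interior server permits ring chords, whose lags can repeat along an upward path. Our main result determines how much this helps.

**Proposition 5.** *There are absolute constants $c,C>0$ such that, whenever $n\ge2$ and $1/n\le p\le1$,*
$$c\min\{\sqrt{pn},\,n^{1/3}\}\;\le\;\min_xS(x)\;\le\;C\min\{\sqrt{pn}+\log n,\;n^{1/3}\},$$
*where the minimum is over all layouts.*

Setting $p=1$ gives the first part of the next statement, and (2) gives the second.

**Corollary 1.** *The least value of $D(x)$ over all layouts is $\Theta(n^{1/3})=\Theta(N^{1/6})$. If $pn\ge\max\{1,\log^2n\}$, the least value of $R_0^{\mathsf{sys}}(x)$ is $\Theta(\min\{\sqrt{pn},n^{1/3}\})$.*

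The upper bounds use a spiral whose turns all hold about $L$ people. We construct it in Appendix A. Part (b) below records details that are needed only in Appendix B.

**Proposition 6.** *Let $n\ge100$. Consider a Hamiltonian path of a rectangle, called the core, that ends at its top-left corner. Suppose the core has an odd number $a_0$ of columns and an even number $b_0$ of rows, with $a_0,b_0\le n/10$. Put $\omega=n/a_0$. The path extends to a layout of an $n\times n$ room that ends at a corner and has the following properties.*

(a) *For some number $L$, every contact with both ends outside the core has lag $O(\omega)$ or $L+O(\omega)$.*

(b) *The spots directly beneath the core are visited consecutively from right to left. The extension begins with $a_0$ columns of spots standing on top of the core, visited from left to right, alternately upward and downward, starting upward. Each has height at least 3, and the first $i$ of them contain $iu+O(1)$ spots, for some number $u$.*

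*Proof of Proposition 5.* We prove the lower bound first, and then the two upper bounds.

**Lower bound.** The idea is that some lag must be of order $n$, while a large increase in lag requires a large pocket.

Since $pc_1=p(N-1)\ge1$, we have $S(x)\ge1$. Put $s=\lceil S(x)\rceil\le2S(x)$. Call a lag $k$, and every contact with that lag, *heavy* if $pc_k\ge1$ and *light* otherwise. There are at most $s$ heavy lags and at most $s/p$ light contacts.

The spots $x_1$ and $x_N$ are joined by a grid path with at most $2(n-1)$ edges. Hence some chord $e^*$ has lag
$$K\ge\frac{N-1}{2(n-1)}=\frac{n+1}2.$$
We claim that there are at most $s+1$ disjoint subtrees of tiles, containing at least $(K-1)/2$ tiles in total, such that every ring chord joining two tiles of the same subtree is light.

If $e^*$ is a pocket chord, take the single subtree below it. It has $(K-1)/2$ tiles and contains no ring chord.

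Otherwise $e^*=e_\tau$ for some $\tau$. Set $t_1=0$. Given $t_i<\tau$, let $t_i'$ be the first index in $(t_i,\tau]$ whose ring chord is heavy, or $\tau$ if there is none. Let $t_{i+1}$ be the last index in $[t_i',\tau]$ whose ring chord has the same lag as $e_{t_i'}$. Stop when $t_{i+1}=\tau$. The lags of the chords $e_{t_i'}$ are distinct, and all but possibly the last are heavy. The procedure therefore takes at most $s+1$ steps.

Let $U_i$ consist of the tiles below $e_{t_i'}$ but not below $e_{t_i}$, where no tile is below $e_0$. These subtrees are disjoint and their internal ring chords are light. By telescoping and (3),
$$K-1=\sum_i\big(\operatorname{lag}(e_{t_i'})-\operatorname{lag}(e_{t_i})\big)\le2\sum_i|U_i|.$$
This proves the claim.

Call a tile of one of these subtrees *deep* if it is at least $2s$ steps below the top tile of that subtree. At most $8s^2$ tiles lie within $\ell_1$-distance $2s-1$ of any given tile. Hence at most $8s^2(s+1)\le16s^3$ tiles of the subtrees are not deep.

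Now consider the first $2s$ chords above a deep tile. The heavy ones are pocket chords, so their lags are distinct and there are at most $s$ of them. At least $s$ are therefore light. Each light chord arises in this way from at most $8s^2$ tiles. By double counting, there are at most $8s^2(s/p)/s=8s^2/p$ deep tiles. Consequently,
$$\frac{n-1}4\le\frac{K-1}2\le16s^3+\frac{8s^2}p,$$
and $s=\Omega(\min\{n^{1/3},\sqrt{pn}\})$.

**Upper bound of order $\sqrt{pn}+\log n$.** Fix $p\in(0,1]$. For every $n\ge2$, let $\sigma(n)$ be the least value of $S$ over layouts of the $n\times n$ room that end at a corner. For $n<100$, the snake gives $\sigma(n)=O(1)$.

For $n\ge100$, put $w=20+\sqrt{pn}$ and $m=2\lfloor n/(2w)\rfloor$. Then $m\ge2$ and $n/(2w)\le m\le n/w\le n/20$. Take a layout attaining $\sigma(m)$, and reflect it so that it ends at its bottom-left corner. Append one column on the left, traversed upward. This is a core with $a_0=m+1$ and $b_0=m$, to which Proposition 6 applies with $\omega\le2w$.

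Contacts within the $m\times m$ square keep their lags. Contacts outside the core have $O(w)$ distinct lags. Only $O(m)$ contacts remain. Hence
$$\sigma(n)\le\sigma(m)+O(w+pm)=\sigma(m)+O(1+\sqrt{pn}).$$
Since $m\le n/20$, iteration gives $\sigma(n)=O(\sqrt{pn}+\log n)$.

**Upper bound of order $n^{1/3}$.** Appendix B applies Proposition 6 to a core of width about $n^{2/3}$, and then reroutes the first turn of the spiral. The resulting layout has $S\le D=O(n^{1/3})$. $\square$

## 6. Model Modifications and Concluding Remarks

### 6.1. Transmission at a Distance

Suppose now that $\alpha_{m,j}=\alpha\|x_m-x_j\|^{-\gamma}$. The case $\gamma=2$ is the gravity model suggested by Kang et al. (2021). When the decay is this slow, moving the server gains at most a constant factor. Constants in this subsection may depend on $\gamma$.

**Proposition 7.** *Let $n$ be a power of two, let $1/N\le\eta\le1$, and put $z=\eta N$.*

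(a) *If $\gamma=2$, the least $R_0^{\mathsf{sys}}$ over all layouts is $\Theta(z\log(e/\eta))$.*

(b) *If $2<\gamma<4$, the least $R_0^{\mathsf{sys}}$ over all layouts is $\Theta(z^{2/\gamma})$.*

(c) *If $\gamma>4$, the least $R_0^{\mathsf{sys}}$ over wall layouts is $\Theta(\sqrt z)$.*

*The Hilbert layout attains each of these orders.*

*Proof of Proposition 7.* We have $e^{y/2}\le1+y\le e^y$ for $0\le y\le 1$. The argument for (2) thus shows that $R_0^{\mathsf{sys}}=\Theta(S_\gamma)$, where
$$S_\gamma=\sum_k\min\Big\{1,\;\eta\sum_m\|x_m-x_{m+k}\|^{-\gamma}\Big\}.$$
Let $s$ range over $1,2,4,\dots,n$, and put $y_s=zs^{-\gamma}$. Say that a pair of spots has *scale* $s$ if its $\ell_\infty$-distance lies in $(s/2,s]$.

Each lag belongs to at most $N$ pairs, and there are $\Omega(Ns^2)$ pairs of each scale $s\le n/2$. By the concavity of $y\mapsto\min\{1,y\}$,
$$S_\gamma\ge\frac1N\sum_{m<j}\min\{1,z\|x_m-x_j\|^{-\gamma}\}=\Omega\Big(\sum_ss^2\min\{1,y_s\}\Big).\tag{5}$$
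The term $s=n$ may be included because it is at most four times the preceding term. The last sum has the orders stated in (a) and (b). The lower bound in (c) follows from Proposition 4, with $\eta$ in place of $p$, by keeping only pairs at distance one.

For the Hilbert layout, consider the pairs of scale $s$ whose smallest common block has side $\ell$, so that $\ell\ge s$. Within one such block, these pairs lie in equal or touching blocks of side $s$ along the midlines. There are $O(\ell/s)$ such pairs of small blocks, and each produces fewer than $2s^2$ lags. All blocks of side $\ell$ produce the same lags.

This class of pairs thus has $O(\ell s)$ distinct lags and $O(Ns^3/\ell)$ members. It contributes $O(s^2\min\{t,y_s/t\})$ to $S_\gamma$, where $t=\ell/s$. Summing over $t=1,2,4,\dots$ gives
$$S_\gamma=O\Big(\sum_ss^2\min\{y_s,\sqrt{y_s}\}\Big).$$
Note that $s^2\sqrt{y_s}=\sqrt z\,s^{2-\gamma/2}$. If $\gamma>4$, the sum is therefore $O(\sqrt z)$. If $\gamma<4$, the terms with $s\le z^{1/\gamma}$ total $O(z^{2/\gamma})$, and the remaining terms agree with those in (5). $\square$

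### 6.2. Concluding Remarks

In this model, facilities with identical arrivals, service times, and floor space can have transmission risks that differ by a power of their size. Refolding the line into bands is a simple change that helps at moderate sizes. The spiral identifies what is possible asymptotically. Its constants are large, and it requires a way for served customers to leave from the interior, such as a staircase.

Several cases remain open. Proposition 5 leaves an additive logarithmic gap when $pn<\log^2n$. Proposition 7 does not cover $\gamma=4$, or interior servers when $\gamma>4$. Finally, loads of at most one need a different analysis, because the spots near the entrance are then often empty and can serve as spacers between occupied lanes.

## Appendix A. Proof of Proposition 6

We first choose a growing family of real rectangles whose area increases linearly. We then round them to the grid and thread one turn of the spiral between each consecutive pair.

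**Step 1: Real dimensions.** Put
$$M=\lfloor n/50\rfloor,\qquad\bar n=2\lceil n/2\rceil,\qquad d=n+1-a_0,\qquad L=\frac{(n+1)\bar n-a_0b_0}M.$$
Then $M\ge2$, $50\le n/M\le100$, $0.9n\le d\le n$, and $0.99n^2/M\le L=O(n)$. For real $j\in[0,M]$, write $t=j/M$ and define
$$a(j)=a_0+\tfrac12d(3t-t^2),\qquad V(j)=a_0b_0+jL,\qquad b(j)=V(j)/a(j).$$
The pair $(a,b)$ goes from $(a_0,b_0)$ to $(n+1,\bar n)$. We claim that
$$22\le a'\le150,\qquad a''=O(1/n),\qquad8\le b'=O(\omega),\qquad ab''=O(\omega).\tag{6}$$

The first two claims follow from $a'=d(3-2t)/(2M)$ and $a''=-d/M^2$.

For the third, let $G=a^2b'=La-a'V$. Since $a'(0)b_0\le0.15n^2/M\le L/2$, we have $G(0)\ge a_0L/2$. Also $G'=-a''V\ge dLj/M^2$. Hence $G\ge\frac L2(a_0+dt^2)$. By the Cauchy–Schwarz inequality,
$$a^2\le(a_0+\tfrac32dt)^2\le(a_0+\tfrac94d)(a_0+dt^2)\le3n(a_0+dt^2).$$
Thus $b'\ge L/(6n)\ge8$. In the other direction, $b'=(L-a'b)/a\le L/a_0=O(\omega)$.

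Finally, $(ab)''=0$ and $b\le\bar n$ give $ab''=-2a'b'-a''b=O(\omega)$.

**Step 2: Rounding.** For integer $j$, let $P_j$ be the largest odd integer not exceeding $a(j)$, with the exception that $P_M=n+1$. Let $Q_j$ be the largest even integer not exceeding $b(j)$. The remainders
$$f_j=a(j)-P_j,\qquad g_j=b(j)-Q_j$$
lie in $[0,2)$, and they vanish for $j=0$ and $j=M$.

Put $X_j=P_j-j$ and $Y_j=Q_j-j$. Let $B_j$ be the set of lattice points in $[1-j,X_j]\times[1-j,Y_j]$. It has $P_j$ columns and $Q_j$ rows, and $B_0$ is the core. By (6),
$$3\le X_j-X_{j-1}=O(1),\qquad3\le Y_j-Y_{j-1}=O(\omega).$$
Moreover, $Y_j-Y_{j-1}$ is odd.

**Step 3: The path.** We proceed in rounds $j=1,\dots,M$. After round $j$, the path is at the top-left corner of $B_j$. It has visited $B_j$ together with some *bumps*, of depth at most two, on the top and right sides. The bumps spread the remainders evenly, as in digital line drawing (Bresenham 1965). Round $j$ has four strips.

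1. The *top strip* uses the $P_{j-1}$ columns $2-j,\dots,X_{j-1}$, numbered $1,2,\dots$ from the left. It contains their unvisited spots above $B_{j-1}$, up to row $Y_j$. Columns number $2i-1$ and $2i$ both continue for a further $\lfloor ig_j\rfloor-\lfloor(i-1)g_j\rfloor$ spots, forming a bump. The last column has no bump. Odd-numbered columns are traversed upward and even-numbered ones downward. The strip ends at $(X_{j-1},Y_j)$.

2. The *right strip* uses the $Q_j-1$ rows $Y_j,\dots,2-j$, numbered $1,2,\dots$ from the top. It contains their unvisited spots to the right of column $X_{j-1}$, up to column $X_j$. Rows number $2i-1$ and $2i$ both continue for a further $\lfloor if_j\rfloor-\lfloor(i-1)f_j\rfloor$ spots. The last row has no bump. Odd-numbered rows are traversed rightward and even-numbered ones leftward. The strip ends at $(X_j,2-j)$.

3. The *bottom strip* runs along row $1-j$ from column $X_j$ to column $2-j$.

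4. The *left strip* runs along column $1-j$ from row $1-j$ to row $Y_j$.

We check that the first two strips are paths. Their outer turns join lines (columns or rows) number $2i-1$ and $2i$, which have equal new bumps. Their inner turns join lines number $2i$ and $2i+1$, which must have equal old bumps. Between rounds, the numbering of the columns shifts by 1 and that of the rows shifts by $Y_j-Y_{j-1}$. Both shifts are odd. Each old bump therefore occupies exactly one pair of the form $\{2i,2i+1\}$, as required.

There are no bumps after round $M$, and $B_M$ has $n+1$ columns and $\bar n$ rows. Delete the last left strip and, if $n$ is odd, also the last bottom strip. What remains is a layout of an $n\times n$ room that ends at a corner. It suffices to bound the lags before this deletion.

**Step 4: Positions.** The number of spots visited by the end of round $j$ is
$$P_jQ_j+g_jP_j+f_jQ_j+O(1)=V(j)+O(1).$$
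Define
$$u_j=b(j)-b(j-1)-1=Y_j-Y_{j-1}+g_j-g_{j-1},$$
$$v_j=a(j)-a(j-1)-1=X_j-X_{j-1}+f_j-f_{j-1}.$$
The bump depths telescope. Only $O(1)$ columns of the top strip, and $O(\omega)$ rows of the right strip, were not used by the corresponding strip of the preceding round (in round 1 there are no old bumps). Hence the first $i$ columns of the top strip contain $iu_j+O(1)$ spots, and the lowest $i$ rows of the right strip contain $iv_j+O(\omega)$ spots. With $u=u_1$, this establishes part (b).

We now count forward from the start of round $j$ for the top strip, and backward from its end for the other strips. Up to an error of $O(\omega)$, the queue position of the spot $(\xi,\zeta)$ is
$$\begin{array}{ll}
V(j-1)+(\xi+j)u_j&\text{in the top strip},\\
V(j)-b(j)-a(j)-(\zeta+j)v_j&\text{in the right strip},\\
V(j)-b(j)-(\xi+j)&\text{in the bottom strip},\\
V(j)-b(j)+(\zeta+j)&\text{in the left strip}.
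\end{array}\tag{7}$$
All coefficients of $\xi$ and $\zeta$ are $O(\omega)$. Each of the first three formulas therefore remains valid for the first $O(1)$ spots of the following strip.

**Step 5: Lags.** By (7), contacts within one strip have lag $O(\omega)$. Consecutive strips of a round touch only within $O(\omega)$ path steps of their junction, so those contacts also have lag $O(\omega)$. The only other contacts within a round join the last $O(\omega)$ spots of the left strip to the first column of the top strip. They have lag $L+O(\omega)$.

Now let $j\ge2$. Everything visited before round $j-1$ lies in the interior of $B_{j-1}$, so the only earlier spots that touch round $j$ belong to round $j-1$. Apart from the path edge joining the two rounds, each strip of round $j$ touches only the corresponding strip of round $j-1$ and, for the first three strips, the first $O(1)$ spots following that strip.

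The lag of such a contact is thus found by subtracting the same formula in (7), evaluated at $j-1$ and at $j$, for adjacent spots. The terms involving $V$ contribute $L$. The terms $a(j)-a(j-1)$ and $b(j)-b(j-1)$, and the changes in $\xi+j$ and $\zeta+j$, contribute $O(\omega)$. It remains to bound
$$(\xi+j)(u_j-u_{j-1})\qquad\text{and}\qquad(\zeta+j)(v_j-v_{j-1}).$$
In the top strip, $0\le\xi+j\le a(j)\le301\,a(j-2)$. By (6),
$$|u_j-u_{j-1}|\le\max_{[j-2,j]}|b''|=O\big(\omega/a(j-2)\big),$$
so the first expression is $O(\omega)$. The second is $O(n)\cdot O(1/n)=O(1)$. These contacts therefore have lag $L+O(\omega)$, which proves part (a). $\square$

## Appendix B. Details Omitted from the Proof of Proposition 5

We construct a layout with $D=O(n^{1/3})$. We may assume that $n$ exceeds any fixed constant. Let $w$ be the least odd integer with $w\ge n^{1/3}$.

**Step 1: The core.** Begin with a seed of two rows and $w$ columns. Traverse its lower row rightward and its upper row leftward. Then add $w-1$ rounds of the kind described in Appendix A, but with no bumps, a top strip of thickness 1, and a right strip of thickness $w$. Each right strip has an odd number of rows, so it ends at its bottom-right corner as required. Each round adds $w+1$ columns and two rows. The resulting core ends at its top-left corner and has
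$$a_0=w^2+w-1,\qquad b_0=2w.$$

We claim that the contacts in the core have $O(w)$ distinct lags. Only $O(w)$ contacts involve the seed. Within a round, all lags are less than $2w$, except that of the contact between its first and last spots.

Between consecutive rounds, the path runs straight and in the same direction along the top, bottom, and left sides. This gives $O(1)$ lags. On the right side, row number $r$ of the old right strip meets row number $r+1$ of the new one. These rows run in opposite directions, so the two spots in contact are either both first or both last in their rows. Every row has $w$ spots, so the lag does not depend on $r$. One further contact occurs at the bottom-right corner. Each round thus adds $O(1)$ lags, proving the claim.

**Step 2: Extension and rerouting.** Apply Proposition 6 to this core, with $\omega=n/a_0\le w$. The contacts outside the core now have $O(w)$ distinct lags. Those along the top of the core could still have about $w^2$ distinct lags, so we reroute the path there.

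Split the $a_0$ columns standing on the core into $w$ *groups* of $w$ columns each, separated by single columns. Because $w$ is odd, the path enters each group at the bottom of its first column and leaves at the top of its last column. Call the two lowest rows of a group its *base*.

Within each group, use the following route. Traverse the lowest row rightward and the second row leftward. Then traverse the remaining spots column by column, in their original order. This is possible because every column has height at least 3. The group keeps its set of spots, its entry, and its exit. Positions outside the groups are unchanged, and the position of a non-base spot changes by at most $2w$.

**Step 3: Counting lags.** Apart from the contacts within the core, which were counted in Step 1, there are four kinds.

1. *Contacts involving neither the core nor a base.* Their lags are still $O(w)$ or $L+O(w)$.

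2. *Contacts between the core and its complement.* There are $4w$ of these on the left and right sides. On the bottom side, both rows run consecutively from right to left, which gives one lag. On the top side, the lowest row of each group runs from left to right, as does the top row of the core apart from its leftmost spot. This gives one lag per group. The leftmost spot and the separating columns account for $w$ further contacts.

3. *Contacts within a base, or leaving a base sideways.* The former have lag less than $2w$. There are at most four of the latter per group.

4. *Contacts between a base and the row above it.* Let $H_i$ be the number of non-base spots in the first $i$ columns of the group. Proposition 6(b) gives $H_i=i(u-2)+O(1)$, uniformly over the groups. The contact in column $i$ has lag $i+H_{i-1}$ for odd $i$, and $i-1+H_i$ for even $i$. For each $i\in\{1,\dots,w\}$, only $O(1)$ values therefore occur across all groups.

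Each kind has $O(w)$ distinct lags. Hence $D=O(w)=O(n^{1/3})$, which completes the proof of Proposition 5. $\square$
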